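# Cascade Resistance: Optimal Certificates for Parallel and Sequential Threshold Contagion

Claude

*Autonomous unpublished manuscript*

## Abstract

Contagion-based rewiring (Chaitanya, Le and Ruiz, 2026) comes with a certificate: in a simple unweighted graph, a node activated at time $T$ by a threshold-$\kappa$ cascade has effective resistance at most $T/\kappa$ to the seed set. We determine how far this can be improved. If a step may activate any number of nodes, the worst case is exactly $\frac1\kappa+\frac{T-1}{\kappa^2}$. If each step activates one node, as in the rewiring algorithms, the worst case is at most $\frac1\kappa+\frac{6(T-1)}{\kappa(\kappa+1)(2\kappa+1)}$ and is within $3/\kappa^2$ of this value. With the seeds contracted, the only activated subgraph attaining it is the $\kappa$-th power of a path.

For sequential cascades with varying thresholds $\tau_t$, we prove the bound $O(1/\tau_T+\sum_{t<T}\tau_t^{-3})$, which is tight up to a constant factor for every nonincreasing threshold sequence. If only nodes of degree at most $D$ transmit, the worst case is bounded in $T$ when $D<2\kappa$ and grows linearly when $D\ge2\kappa$. Finally, among graphs on $n>d$ nodes that are generically rigid in $\mathbb R^d$, the $d$-th power of the path uniquely minimizes algebraic connectivity and uniquely maximizes resistance diameter.

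## 1 Introduction

Rewiring methods replace the input graph of a learning model by one whose edges better reflect which nodes should exchange information. Effective resistance is a standard measure of how well two nodes are connected, and it enters bounds on oversquashing (Black et al., 2023). Graph Cascades (Chaitanya et al., 2026) chooses new neighbors by running short threshold contagions from each node. Its authors justify the construction, and their choice of a small walk length, by proving that a node activated at time $T$ has resistance at most $T/\kappa$ to the seeds.

That proof sends current along $\kappa$ edge-disjoint paths and leaves the other edges unused. It does not distinguish parallel from sequential activation. It treats adaptive thresholds through their minimum, and it does not use the degree cutoff in the implementation. We ask for the best certificate that each of these activation rules supports.

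For a fixed threshold, we prove one upper bound covering every limit on the number of activations per step (Theorem 4.1). We construct examples that match it for parallel and for sequential activation (Theorem 4.3). The worst-case resistance grows by $1/\kappa^2$ per parallel step and by about $3/\kappa^3$ per sequential step. For long sequential cascades, the known certificate can therefore be improved by the factor $(\kappa+1)(2\kappa+1)/6$, and by no larger factor.

We then identify the exact sequential worst case for every $T$ (Theorem 4.5). The same argument solves two extremal problems for rigid graphs, a class containing $d$-trees and planar triangulations (Theorem 4.7). Lastly, we bound the resistance of sequential cascades with adaptive thresholds (Theorem 4.8) and locate a transition at degree cutoff $2\kappa$ (Theorem 4.9).

## 2 Related Work

***Threshold Contagion and Resistance.*** Fixed-threshold contagion is also known as bootstrap percolation (Chalupa et al., 1979). The two search rules considered here are those of Chaitanya et al. (2025). The bound $T/\kappa$ of Chaitanya et al. (2026) is the closest earlier result, and the best resistance bound stated for these processes that we know of. General isoperimetric estimates (Benjamini and Kozma, 2005; Lyons and Peres, 2016) lose constant factors. They also depend on the number of nodes, which $T$ does not control in a parallel cascade. Barrett et al. (2019) computed all resistances in the square of a path and found the growth rate $1/5$, which is our sequential rate at $\kappa=2$. Our contribution concerns the extremality of such graphs.

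***Rearrangement and Extremal Graphs.*** Sorting the values of a function and comparing with a model graph is a classical idea. It underlies the minimality of the path for algebraic connectivity (Fiedler, 1973) and discrete Pólya–Szegő inequalities (Gupta and Steinerberger, 2022). We use a version that counts the edges crossing two level cuts at once.

Path powers maximize the Wiener index among maximal $d$-degenerate graphs (Bickle and Che, 2019) and the diameter among $d$-rigid graphs (Presenza et al., 2025). In exhaustive searches for $d\le4$ and bounded order, on which they base their conjectures, de Paula et al. (2025) found that path powers minimize algebraic connectivity among $d$-path graphs, a subclass of $d$-trees. Theorem 4.7 proves this for all $d$ and all orders, within the larger class of rigid graphs. It concerns the ordinary Laplacian, and makes no claim about the $d$-dimensional algebraic connectivity studied by Lew et al. (2023).

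## 3 Preliminary Definitions

Let $G=(V,E)$ be finite, simple and unweighted. Write $N(x)$ and $N[x]$ for open and closed neighborhoods, and $z_+=\max\{z,0\}$.

***Cascades.*** A *cascade* is a chain $\emptyset\ne S_0\subseteq S_1\subseteq\dots\subseteq S_\ell\subseteq V$ in which each $x\in S_t\setminus S_{t-1}$ has a nonempty set of *parents* $\Pi(x)\subseteq N(x)\cap S_{t-1}$. The nodes of $S_0$ are the *seeds*.

The cascade has *threshold* $\kappa$ if every non-seed has at least $\kappa$ parents. In that case we keep exactly $\kappa$ of them. It has *width* $w\in\mathbb N\cup\{\infty\}$ if each step activates at most $w$ nodes. It is *sequential* if each step activates exactly one.

Threshold Adjacency Search (TAS) repeatedly activates one node with at least $\kappa$ active neighbors. Maximum Adjacency Search (MAS) repeatedly activates one node with the most active neighbors. Both are sequential, and both start from a set with $v\in S_0\subseteq N[v]$ for some node $v$.

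***Effective Resistance.*** Fix a target $u\in S_T\setminus S_{T-1}$, where $T\ge1$, and put
$$H:=G[S_{T-1}\cup\{u\}],\qquad \mathcal R(u):=R^H_{\rm eff}(S_0,u),$$
where $S_0$ is contracted to one terminal. By Rayleigh monotonicity, upper bounds on $\mathcal R(u)$ also hold in $G[S_\ell]$ and in $G$. All our examples have $H=G$.

Let $\mathcal E_H(f)=\sum_{\{x,y\}\in E(H)}(f(x)-f(y))^2$. We use three standard facts (Lyons and Peres, 2016, Ch. 2).

- *Dirichlet principle.* Over nonzero $f$ vanishing on $S_0$,
$$\mathcal R(u)=\max_f \frac{f(u)^2}{\mathcal E_H(f)}=\max_f\,\bigl(2f(u)-\mathcal E_H(f)\bigr).\tag{1}$$
The ratio is maximized exactly by the multiples of the *potential* of a unit current from $u$ to $S_0$. This potential is nonnegative and is largest at $u$.
- *Thomson's principle.* $\mathcal R(u)$ is at most the energy of any unit flow from $u$ to $S_0$.
- *Nash-Williams inequality.* If disjoint edge sets $F_i$ each separate $u$ from $S_0$, then $\mathcal R(u)\ge\sum_i1/|F_i|$.

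## 4 Optimal Resistance Certificates

### 4.1 Effect of Threshold and Width

**Setting.** Consider a threshold-$\kappa$ cascade of width $w$, and define
$$\Gamma(\kappa,w):=\kappa^2+(\kappa-w)_+^2+(\kappa-2w)_+^2+\cdots.$$
Thus $\Gamma(\kappa,w)=\kappa^2$ for $w\ge\kappa$. We abbreviate
$$\gamma_\kappa:=\Gamma(\kappa,1)=\frac{\kappa(\kappa+1)(2\kappa+1)}6,\qquad\text{so that}\quad \frac{\kappa^3}3<\gamma_\kappa\le\kappa^3.$$

**Theorem 4.1 (Resistance Certificate).** *Every threshold-$\kappa$ cascade of width $w$ satisfies*
$$\mathcal R(u)\le\frac1\kappa+\frac{T-1}{\Gamma(\kappa,w)}.$$

*Proof.* This follows from the next lemma; see Appendix A.2.

For $f\ge0$ vanishing on $S_0$ and $k\le\kappa$, let $M_k(t)$ be the sum of the $k$ largest values of $f$ on $S_t$. This is well defined, since the first activation forces $|S_0|\ge\kappa$. Define the energy added at step $t$ by
$$e_t:=\sum_{x\in S_t\setminus S_{t-1}}\ \sum_{y\in\Pi(x)}(f(x)-f(y))^2.$$

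**Lemma 4.2 (Growth of the Largest Values).** *For every $t\ge0$,*
$$\Bigl(\frac{M_\kappa(t)}\kappa\Bigr)^2\le\frac{t}{\Gamma(\kappa,w)}\sum_{s=1}^te_s.$$

*Proof.* See Appendix A.1.

To match the bound, we attach each new node to the $\kappa$ most recently activated nodes. For $1\le w\le\kappa$, define the *band graph* $B(\kappa,w,T)$ as follows.

- The seeds are the integers $1-\kappa,\dots,0$, together with a node $v$ adjacent to exactly these.
- For $1\le t<T$, layer $t$ is $\{(t-1)w+1,\dots,tw\}$. Layer $T$ is the single node $u$.
- Each node of layer $t$ is joined to the $\kappa$ parents $(t-1)w-\kappa+1,\dots,(t-1)w$.

Activating layer $t$ at step $t$ gives a threshold-$\kappa$ cascade of width $w$. When $w=1$, both MAS and threshold-$\kappa$ TAS produce exactly this cascade from $N[v]$, without ties.

**Theorem 4.3 (Matching Examples).** *Write $\Gamma=\Gamma(\kappa,w)$. The following hold in $B(\kappa,w,T)$.*

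1. *If $w=\kappa$, then $\mathcal R(u)=\frac1\kappa+\frac{T-1}{\kappa^2}$.*
2. *If $w$ divides $\kappa$, then all degrees are at most $2\kappa$, and $\mathcal R(u)\ge\frac1\kappa+\frac{T-1}\Gamma-\frac3{\kappa^2}$.*
3. *For every $w\le\kappa$, $\mathcal R(u)\ge\frac1\kappa+\frac45\cdot\frac{T-1-\lceil\kappa/w\rceil}{\Gamma}$.*

*Proof.* See Appendix A.3.

So Theorem 4.1 is exact for all $w\ge\kappa$, and its growth rate is exact whenever $w$ divides $\kappa$. In particular, the bound $T/\kappa$ is attained only if $\kappa=1$ or $T=1$.

The edge added by rewiring joins $u$ to the single node $v$. The same orders of magnitude hold for this pair, without contracting the seeds.

**Proposition 4.4 (Certificate for the Added Edge).** *Suppose also that $v\in S_0\subseteq N[v]$. For every integer $0\le j<\kappa$,*
$$R^H_{\rm eff}(v,u)\le\frac1{j+1}+\frac1{\kappa-j}+\frac{T-1}{\Gamma(\kappa-j,w)}.$$
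*Hence $R^H_{\rm eff}(v,u)\le\frac4\kappa+\frac{4(T-1)}{\kappa^2}$ for every width, and $R^H_{\rm eff}(v,u)\le\frac4\kappa+\frac{24(T-1)}{\kappa^3}$ for width one.*

*Proof.* See Appendix A.4.

### 4.2 The Exact Sequential Worst Case

**Setting.** Let $\rho_\kappa(T)$ be the value of $\mathcal R(u)$ in $B(\kappa,1,T)$. Apart from edges among the seeds, this graph is the $\kappa$-th power of a path. When contracting seeds, we keep parallel edges and delete loops.

**Theorem 4.5 (Unique Extremal Cascade).** *Every sequential threshold-$\kappa$ cascade satisfies $\mathcal R(u)\le\rho_\kappa(T)$. Equality holds if and only if $H$ and $B(\kappa,1,T)$, with their seeds contracted, are isomorphic by a map preserving both terminals.*

*Proof.* This uses the next lemma; see Appendix A.6.

For a multigraph $J$ on $\{1,\dots,n\}$ and $1\le i\le j<n$, let $c_J(i,j)$ be the number of edges between $\{1,\dots,i\}$ and $\{j+1,\dots,n\}$.

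**Lemma 4.6 (Two-Cut Comparison).** *Let $J,P$ be multigraphs on $\{1,\dots,n\}$ with $c_J(i,j)\ge c_P(i,j)$ for all $i\le j$. If $a_1\ge\dots\ge a_n$, then $\mathcal E_J(a)\ge\mathcal E_P(a)$. If equality holds, then $J$ and $P$ have the same number of edges between any two distinct level sets of $a$.*

*Proof.* See Appendix A.5.

#### Case Study: Rigid Graphs

Adding a node with $d$ neighbors preserves generic rigidity in $\mathbb R^d$, so rigid graphs generalize threshold-$d$ cascades started from a clique. They include all $d$-trees and all maximal $d$-degenerate graphs. For $d=3$ they also include all planar triangulations (Gluck, 1975).

**Setting.** Let $P_n^d$ be the graph on $\{1,\dots,n\}$ that joins $i$ and $j$ when $0<|i-j|\le d$. It is a $d$-tree, and $P_n^3$ is a planar triangulation. Let $\lambda_2$ denote the second smallest Laplacian eigenvalue.

**Theorem 4.7 (Extremal Rigid Graphs).** *Let $G$ have $n\ge d+1$ nodes and be generically rigid in $\mathbb R^d$. Then*
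$$\lambda_2(G)\ge\lambda_2(P_n^d)\qquad\text{and}\qquad \max_{x,y}R^G_{\rm eff}(x,y)\le R^{P_n^d}_{\rm eff}(1,n).$$
*In each inequality, equality holds if and only if $G\cong P_n^d$.*

*Proof.* See Appendix A.7.

### 4.3 Adaptive Thresholds

Under MAS, the number of parents varies from step to step. Applying Theorem 4.1 with the smallest of these numbers lets one weak activation weaken the bound at every step. The next result charges each step separately.

**Setting.** A sequential cascade activates $x_1,\dots,x_T=u$, and $x_t$ has $\tau_t\ge1$ parents. No rule for choosing $x_t$ is assumed.

**Theorem 4.8 (Inverse-Cube Certificate).** *In this setting,*
$$\mathcal R(u)\le\frac2{\tau_T}+24\sum_{t<T}\frac1{\tau_t^3}.$$
*Conversely, for every integer sequence $\tau_1\ge\dots\ge\tau_T\ge1$, some MAS cascade has exactly these thresholds and satisfies*
$$\mathcal R(u)\ge\max\Bigl\{\frac1{\tau_T},\ \sum_{t\le T}\frac1{\tau_t^3}\Bigr\}.$$

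*Proof.* See Appendix A.8.

MAS already computes $\tau_t$, so maintaining this certificate takes a constant number of extra arithmetic operations per step.

### 4.4 Choice of Hub Cutoff $D$

**Setting.** The implementation of Chaitanya et al. (2026) propagates only through nodes of degree at most $D$. Call a cascade *$D$-restricted* if every parent has degree at most $D$ in $G$.

**Theorem 4.9 (Transition at $D=2\kappa$).** *Consider $D$-restricted threshold-$\kappa$ cascades.*

1. *If $D<2\kappa$, then for every width and every $T$,*
$$\mathcal R(u)\le\frac1\kappa+\frac{14}{\kappa(2\kappa-D)}.$$
2. *If $\kappa<D<2\kappa$, then some sequential cascade, with a sufficiently large seed set, has*
$$\mathcal R(u)\ge\frac1\kappa+\frac1{\kappa(2\kappa-D+1)}.$$
3. *If $D\ge2\kappa$, then the maximum of $\mathcal R(u)$ is $\frac1\kappa+\frac{T-1}{\kappa^2}$ for unlimited width and $\rho_\kappa(T)$ for sequential cascades.*

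*Proof.* See Appendix A.9.

Below $2\kappa$, the cutoff alone keeps every activated node within resistance $15/\kappa$ of the seeds, however long the cascade runs. From $2\kappa$ on, it leaves the parallel and sequential worst cases unchanged.

## 5 Numerical Comparison

Table 1 evaluates the bounds at the default walk length of Graph Cascades. Its entries come from the formulas above.

**Table 1.** Bounds on the worst-case resistance at $T=10$, rounded to two decimals.

| Bound | $\kappa=2$ | $\kappa=3$ | $\kappa=4$ | $\kappa=5$ |
|---|---|---|---|---|
| Upper bound of Chaitanya et al. (2026) | 5.00 | 3.33 | 2.50 | 2.00 |
| Unlimited width, exact value | 2.75 | 1.33 | 0.81 | 0.56 |
| Sequential, upper bound (Theorem 4.1) | 2.30 | 0.98 | 0.55 | 0.36 |
| Sequential, lower bound (Eq. (4)) | 1.90 | 0.76 | 0.42 | 0.27 |

The difference matters when the certificate is used to choose a walk length. Suppose that TAS must guarantee $\mathcal R(u)\le2/\kappa$. The earlier bound allows two steps. Theorem 4.1 allows $\gamma_\kappa+1$ steps, which is $56$ at $\kappa=5$. By Eq. (4), no valid worst-case bound allows more than $\gamma_\kappa+\kappa+1$ steps, which is $61$.

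## 6 Conclusion

We determined the worst-case resistance of parallel and sequential threshold cascades and gave explicit extremal graphs. The inverse-cube cost of a sequential step persists, up to a constant, under adaptive thresholds. A degree cutoff below $2\kappa$ removes the dependence on walk length.

**Limitations.** For widths $w<\kappa$ that do not divide $\kappa$, we determine the growth rate only within a factor $5/4$. The constants in Theorems 4.8 and 4.9(1) are not optimized, and the lower bound in Theorem 4.8 covers only nonincreasing thresholds. All results are worst-case statements about simple unweighted graphs. They do not address label homophily or predictive accuracy.

# APPENDIX

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 4.2

Let $K$ be the set of positive numbers among $\kappa,\kappa-w,\kappa-2w,\dots$, so that $\Gamma(\kappa,w)=\sum_{k\in K}k^2$. Put $\Delta_k(s)=M_k(s)-M_k(s-1)$.

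**Step 1: One Step of the Cascade.** We claim that
$$\sum_{k\in K}\Delta_k(s)^2\le e_s.\tag{2}$$
Let $b_1\ge\dots\ge b_\kappa$ be the largest values of $f$ on $S_{s-1}$. Let $y_1\ge\dots\ge y_m$ be its values on $S_s\setminus S_{s-1}$, where $m\le w$. The parents of a new node are distinct, so their $j$-th largest value is at most $b_j$. Therefore
$$e_s\ge\sum_{i=1}^m\sum_{j=1}^\kappa(y_i-b_j)_+^2.$$

Fix $k\in K$. For some $0\le p\le\min\{k,m\}$, the $k$ largest values on $S_s$ are $b_1,\dots,b_{k-p}$ and $y_1,\dots,y_p$. In particular, $y_i\ge b_j$ whenever $i\le p$ and $j>k-p$. If $p=0$, then $\Delta_k(s)=0$. Otherwise,
$$\Delta_k(s)=\frac1p\sum_{i=1}^p\ \sum_{j=k-p+1}^k(y_i-b_j).$$
Cauchy–Schwarz over these $p^2$ terms gives
$$\Delta_k(s)^2\le\sum_{i=1}^p\ \sum_{j=k-p+1}^k(y_i-b_j)_+^2.$$
Since $p\le w$, the ranges of $j$ belonging to different $k\in K$ are disjoint. Summing over $k$ proves (2).

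**Step 2: Summation Over Time.** Since $M_k(0)=0$, we have $M_k(t)^2\le t\sum_{s\le t}\Delta_k(s)^2$. Also $M_k(t)/k\ge M_\kappa(t)/\kappa\ge0$. Hence
$$\Gamma(\kappa,w)\Bigl(\frac{M_\kappa(t)}\kappa\Bigr)^2\le\sum_{k\in K}M_k(t)^2\le t\sum_{s\le t}e_s.\qquad\square$$

### A.2 Proof of Theorem 4.1

Let $f$ be the potential in $H$, and set
$$\beta=\frac{M_\kappa(T-1)}\kappa,\qquad e'=\sum_{t<T}e_t,\qquad e_u=\sum_{y\in\Pi(u)}(f(u)-f(y))^2.$$
These energies involve disjoint edges, so $e'+e_u\le\mathcal E_H(f)$. The mean of $f$ over $\Pi(u)$ is at most $\beta$, which gives $f(u)\le\beta+\sqrt{e_u/\kappa}$. By Cauchy–Schwarz and (1), for every $\alpha\ge0$,
$$\beta^2\le\alpha e'\quad\Longrightarrow\quad\mathcal R(u)=\frac{f(u)^2}{\mathcal E_H(f)}\le\frac1\kappa+\alpha.\tag{3}$$
Lemma 4.2 allows $\alpha=(T-1)/\Gamma(\kappa,w)$. $\square$

### A.3 Proof of Theorem 4.3

**Step 1: The Case $w=\kappa$.** The edges entering each layer form disjoint cutsets. There are $T-1$ of size $\kappa^2$ and one of size $\kappa$. The Nash-Williams inequality and Theorem 4.1 give part 1.

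**Step 2: A Test Function.** Put $Q=\lceil\kappa/w\rceil$ and $\Gamma'=w\sum_{j=1}^\kappa\lceil j/w\rceil^2$. Let $f=0$ on the seeds and $f=t/\Gamma'$ on layer $t<T$.

Counting backward, the $j$-th parent of a node in layer $t$ has value $(t-\lceil j/w\rceil)_+/\Gamma'$. So the edges entering any layer $t<T$ have energy at most $1/\Gamma'$.

Let $b_1,\dots,b_\kappa$ be the values at the parents of $u$, and let $\bar b$ be their mean. The mean of $\lceil j/w\rceil$ over $j\le\kappa$ is at most $(Q+1)/2$. Therefore
$$2\bar b\ge\frac{2T-Q-1}{\Gamma'},\qquad \sum_j(b_j-\bar b)^2\le\sum_j\Bigl(b_j-\frac T{\Gamma'}\Bigr)^2\le\frac1{\Gamma'}.$$
Set $f(u)=\bar b+1/\kappa$. The edges at $u$ then have energy $1/\kappa+\sum_j(b_j-\bar b)^2$, so $\mathcal E_H(f)\le1/\kappa+T/\Gamma'$. By (1),
$$\mathcal R(u)\ge2f(u)-\mathcal E_H(f)\ge\frac1\kappa+\frac{T-1-Q}{\Gamma'}.\tag{4}$$

**Step 3: Comparing $\Gamma'$ With $\Gamma$.** Write $\kappa=qw+r$ with $q\ge1$ and $0\le r<w$. Then
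$$\Gamma=\sum_{k=0}^q(kw+r)^2,\qquad\Gamma'=w^2\gamma_q+wr(q+1)^2,\qquad\Gamma'-\Gamma=(q+1)r(w-r).$$

If $r=0$, then $\Gamma'=\Gamma$ and $Q/\Gamma=q/(w^2\gamma_q)<3/\kappa^2$. Moreover, each node is a parent for at most $q$ layers, hence for at most $\kappa$ nodes. This proves part 2.

If $q=1$, then $\Gamma-4(\Gamma'-\Gamma)=(w-3r)^2+r^2\ge0$. If $q\ge2$, then $4(\Gamma'-\Gamma)\le(q+1)w^2\le\kappa^2\le\Gamma$. Thus $\Gamma'\le\frac54\Gamma$ in all cases. Part 3 follows from (4) when $T-1\ge Q$. Otherwise it follows from $\mathcal R(u)\ge1/\deg(u)=1/\kappa$. $\square$

### A.4 Proof of Proposition 4.4

Let $f\ge0$ be the potential from $u$ to $v$ in $H$, with $f(v)=0$. Let $X$ consist of $j$ seeds with the largest values, and let $\theta$ be the largest value on $S_0\setminus X$. The edges from $v$ to the other seeds have energy
$$e_\star=\sum_{y\in S_0}f(y)^2\ge(j+1)\theta^2.$$

Deleting $X$ leaves a cascade of threshold $\kappa-j$ and width $w$. The function $(f-\theta)_+$ vanishes on its seeds and has energy at most $\mathcal E_H(f)-e_\star$ in $H-X$. Put $\alpha=\frac1{\kappa-j}+\frac{T-1}{\Gamma(\kappa-j,w)}$. By Theorem 4.1 and (1),
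$$f(u)\le\sqrt{\frac{e_\star}{j+1}}+\sqrt{\alpha\,(\mathcal E_H(f)-e_\star)}\le\sqrt{\Bigl(\frac1{j+1}+\alpha\Bigr)\mathcal E_H(f)}.$$
This is the first claim. Taking $j=\lfloor\kappa/2\rfloor$ gives the other two. $\square$

### A.5 Proof of Lemma 4.6

Let $g_i=a_i-a_{i+1}\ge0$. An edge $\{p,q\}$ with $p<q$ contributes $\sum_{i,j\in[p,q-1]}g_ig_j$ to the energy. Hence
$$\mathcal E_J(a)=\sum_ig_i^2\,c_J(i,i)+2\sum_{i<j}g_ig_j\,c_J(i,j),$$
and likewise for $P$. The inequality follows, and equality forces $c_J(i,j)=c_P(i,j)$ whenever $g_ig_j>0$.

Let $(i',i]$ and $(j,j']$ be distinct level sets, with $i\le j$. With the convention $c(0,\cdot)=c(\cdot,n)=0$, the number of edges between them is
$$c(i,j)-c(i',j)-c(i,j')+c(i',j').$$
Each index appearing here equals $0$, equals $n$, or has a positive gap $g$. So this number is the same in $J$ and $P$. $\square$

### A.6 Proof of Theorem 4.5

**Step 1: Labeling.** Let $J$ be $H$ with its seeds contracted. Label its nodes $1,\dots,T+1$ in nonincreasing order of potential, with $u$ first and the contracted seed last. Let $a$ be the resulting vector of values.

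Let $P$ be the contracted band graph, labeled in reverse order of activation. In $P$, node $h\le T$ has parents $h+1,\dots,h+\kappa$, where all indices above $T$ are identified.

**Step 2: Counting Edges.** Fix $i\le j\le T$, and list the nodes $1,\dots,i$ of $J$ in order of activation. The $p$-th has at most $p-1$ parents in this list, and at most $j-i$ parents in $\{i+1,\dots,j\}$. Therefore
$$c_J(i,j)\ge\sum_{p=1}^i\bigl(\kappa-(p-1)-(j-i)\bigr)_+=\sum_{h=1}^i(h+\kappa-j)_+=c_P(i,j).$$
By Lemma 4.6 and (1),
$$\mathcal R(u)=\frac{a_1^2}{\mathcal E_J(a)}\le\frac{a_1^2}{\mathcal E_P(a)}\le\rho_\kappa(T).$$

**Step 3: Equality.** Suppose that both inequalities are equalities. Then $a$ is a positive multiple of the potential of $P$. Writing $L$ for the Laplacian of $P$, we have $(La)_1>0$ and $(La)_i=0$ for $2\le i\le T$. Also $a_T>0$, because $\{1,\dots,T\}$ induces a connected subgraph of $P$. Put $a_i=0$ for $i>T$.

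Suppose that $a_i=a_{i+1}$ for some $i<T$, and take the largest such $i$. Then $a_{i+1}>a_{i+2}\ge a_{i+1+\kappa}$. Common neighbors cancel, so
$$(La)_i-(La)_{i+1}=-\mathbf 1\{i>\kappa\}(a_{i-\kappa}-a_i)-(a_{i+1}-a_{i+1+\kappa})<0.$$
This contradicts $(La)_i\ge0=(La)_{i+1}$. Thus all level sets are singletons, and Lemma 4.6 gives $J=P$. The converse is immediate. $\square$

### A.7 Proof of Theorem 4.7

We use the following standard facts (Graver et al., 1993). The generic $d$-dimensional rigidity matroid has a submodular rank function on sets of node pairs. A complete graph on $m$ nodes has rank
$$r(m)=\sum_{h=0}^{m-1}\min\{h,d\}.$$
An $n$-node graph is generically rigid in $\mathbb R^d$ exactly when its edge set has rank $r(n)$. Write $P=P_n^d$.

**Step 1: Counting Edges.** Label the nodes of $G$ by $1,\dots,n$ in any order, and fix $i\le j<n$. Every edge not counted by $c_G(i,j)$ lies inside $X=\{1,\dots,j\}$ or inside $Y=\{i+1,\dots,n\}$. Submodularity, applied to the complete graphs on $X$ and $Y$, gives
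$$r(n)\le c_G(i,j)+r(j)+r(n-i)-r(j-i).$$
In $P$, any $m$ consecutive nodes span exactly $r(m)$ edges. By inclusion–exclusion,
$$c_P(i,j)=r(n)-r(j)-r(n-i)+r(j-i)\le c_G(i,j).$$

**Step 2: The Inequalities.** Take a unit eigenvector for $\lambda_2(G)$ orthogonal to the constants, and label the nodes so that its values $a$ are nonincreasing. Lemma 4.6 gives
$$\lambda_2(G)=\mathcal E_G(a)\ge\mathcal E_P(a)\ge\lambda_2(P).$$
For distinct $x,y$, sort instead the potential from $x$ to $y$, placing $x$ first and $y$ last. Then
$$R^G_{\rm eff}(x,y)=\frac{(a_1-a_n)^2}{\mathcal E_G(a)}\le\frac{(a_1-a_n)^2}{\mathcal E_P(a)}\le R^P_{\rm eff}(1,n).$$

**Step 3: Level Sets at Equality.** Suppose that either chain consists of equalities, and let $L$ be the Laplacian of $P$. Then $La$ equals $\lambda_2(P)a$ or a positive multiple of $(1,0,\dots,0,-1)$. In both cases $La$ is nonincreasing and $a$ is nonconstant.

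If $a_i=a_{i+1}$, then
$$0\le(La)_i-(La)_{i+1}=-\mathbf 1\{i>d\}(a_{i-d}-a_i)-\mathbf 1\{i+1+d\le n\}(a_{i+1}-a_{i+1+d}).$$
Both terms on the right are nonpositive, so both vanish. Let $[p,q]$ be a level set with $p<q$. For every $i\in[p,q-1]$ we obtain
$$i>d\ \Rightarrow\ i-d\ge p,\qquad\qquad i+1+d\le n\ \Rightarrow\ i+1+d\le q.$$
Taking $i=p$ gives $p\le d$, and taking $i=q-1$ gives $q>n-d$.

If $q\ge d+2$, then $i=d+1$ gives $p=1$, after which $i=n-d-1$ gives $q=n$. This would make $a$ constant. Hence $q\le d+1$, and by symmetry $p\ge n-d$. Every node of $[p,q]$ is therefore adjacent in $P$ to all other nodes.

**Step 4: Identifying $G$.** By Step 3, $P$ is complete inside each level set, and is complete or empty between any two distinct level sets. Since $G$ is simple, Lemma 4.6 shows that $G$ agrees with $P$ between distinct level sets. So $E(G)\subseteq E(P)$. Rigidity requires $|E(G)|\ge r(n)=|E(P)|$, and thus $G=P$. Conversely, $P$ attains both bounds. $\square$

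### A.8 Proof of Theorem 4.8

**Step 1: A Backward Flow.** Place unit mass at $u$. For $t=T,T-1,\dots,1$, move all mass at $x_t$ to its parents, as specified below. Each edge is used at most once and all mass ends in $S_0$, so these moves define a unit flow.

Let $\mu$ be the current mass distribution, and track
$$\Psi=(\text{energy of the flow so far})+\frac1{\sqrt3}\sum_y\mu(y)^3.$$
By Thomson's principle, $\mathcal R(u)$ is at most the final value of $\Psi$. At $u$, divide the mass equally among all parents. Afterward,
$$\Psi=\frac1{\tau_T}+\frac1{\sqrt3\,\tau_T^2}\le\frac2{\tau_T}.$$

**Step 2: The Remaining Moves.** For $t<T$, put $m=\mu(x_t)$ and $k=\lceil\tau_t/2\rceil$. Send $m/k$ to each of the $k$ parents that currently hold the least mass.

At least $\tau_t-k+1\ge k$ parents hold at least as much as the $k$-th lightest, and together they hold at most $1-m$. So each chosen parent holds at most $(1-m)/k$ before the move and at most $1/k$ after it. The cube of its mass increases by at most $3m/k^3$. With $z=km$, the increase in $\Psi$ is at most
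$$\frac{m^2}k+\frac1{\sqrt3}\Bigl(\frac{3m}{k^2}-m^3\Bigr)=\frac1{k^3}\Bigl(3-\frac{(z-\sqrt3)^2(z+\sqrt3)}{\sqrt3}\Bigr)\le\frac3{k^3}\le\frac{24}{\tau_t^3}.$$
Summing over $t$ proves the upper bound.

**Step 3: The Example.** Take seeds $1-\tau_1,\dots,0$, together with a seed $v$ adjacent to them. For $1\le t\le T$, join $t$ to $t-\tau_t,\dots,t-1$.

When the nodes up to $t-1$ are active, node $t$ has $\tau_t$ active neighbors. For $j\ge1$, node $t+j$ has only $(\tau_{t+j}-j)_+<\tau_t$. Hence MAS activates $1,\dots,T$ in order, with the prescribed thresholds. Since $u=T$ has degree $\tau_T$, we have $\mathcal R(u)\ge1/\tau_T$.

Let $f=0$ on the seeds and $f(t)=\sum_{s=1}^t1/\gamma_{\tau_s}$. The thresholds are nonincreasing, so $0\le f(t)-f(t-j)\le j/\gamma_{\tau_t}$. The parent edges of $t$ thus have energy at most $1/\gamma_{\tau_t}$, and $\mathcal E_H(f)\le f(u)$. By (1),
$$\mathcal R(u)\ge f(u)\ge\sum_{t\le T}\tau_t^{-3}.\qquad\square$$

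### A.9 Proof of Theorem 4.9

Part 3 follows from Theorems 4.1, 4.3 and 4.5, because the band graphs with $w=1$ and $w=\kappa$ have degrees at most $2\kappa$.

If $D\le\kappa$, then no non-seed can be a parent, so $\mathcal R(u)\le1/\kappa$. From now on assume $\kappa<D<2\kappa$. Put $s=2\kappa-D$ and $h=D-\kappa=\kappa-s$.

**Step 1: Few Nodes Have Large Potential.** Use $f,\beta,e'$ from Appendix A.2, and let $W=S_{T-1}\setminus S_0$. Each node of $W$ has $\kappa$ parents and is itself a parent of at most $h$ nodes. Write $\|f\|^2=\sum_{x\in W}f(x)^2$. The triangle inequality in $\ell^2$, over pairs $(x,y)$ with $x\in W$ and $y\in\Pi(x)$, gives
$$\sqrt{e'}\ge(\sqrt\kappa-\sqrt h)\,\|f\|\ge\frac s{2\sqrt\kappa}\,\|f\|.$$
If $e'=0$, then $\beta=0$, and (3) proves part 1. Otherwise set
$$\theta=2\sqrt{\frac{e'}{\kappa s}},\qquad U=\{x\in W:f(x)>\theta\}.$$
Then $|U|\le\|f\|^2/\theta^2\le\kappa^2/s$.

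**Step 2: Restarting the Cascade.** Take $S_{T-1}\setminus U$ as a new seed set. Activate the nodes of $U$ one at a time in their original order, breaking ties arbitrarily and keeping the same parents.

The function $(f-\theta)_+$ vanishes on the new seeds, and its energy on these parent edges is at most $e'$. Lemma 4.2 with $w=1$ gives
$$\beta\le\theta+\sqrt{\frac{|U|\,e'}{\gamma_\kappa}}\le(2+\sqrt3)\sqrt{\frac{e'}{\kappa s}}.$$
Since $(2+\sqrt3)^2<14$, part 1 follows from (3).

**Step 3: The Example.** Take layers $V_0=\{u\},V_1,\dots,V_m$ of sizes
$$n_0=1,\qquad n_1=\kappa,\qquad n_{i+1}=\lceil\kappa n_i/h\rceil\quad(i\ge1).$$
Number each layer from zero. Give node $p$ of $V_i$ the parents $p\kappa,\dots,p\kappa+\kappa-1$ in $V_{i+1}$, reduced modulo $n_{i+1}$. These are distinct because $n_{i+1}\ge\kappa$. Each node is a parent at most $\lceil\kappa n_i/n_{i+1}\rceil\le h$ times.

Join a new node $v$ to $V_m$, and let $S_0=N[v]$. Activating $V_{m-1},\dots,V_0$ one node at a time gives a $D$-restricted threshold-$\kappa$ cascade.

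For $i\ge1$ we have $n_i\ge\kappa>h$, so $n_{i+1}\le(\kappa+1)n_i/h$. The Nash-Williams inequality yields
$$\mathcal R(u)\ge\sum_{i=0}^{m-1}\frac1{\kappa n_i}\ge\frac1\kappa+\frac1{\kappa^2}\sum_{j=0}^{m-2}\Bigl(\frac h{\kappa+1}\Bigr)^j.$$
As $m\to\infty$, the right side tends to
$$\frac1\kappa+\frac{\kappa+1}{\kappa^2(s+1)}>\frac1\kappa+\frac1{\kappa(s+1)}.$$
Taking $m$ large enough proves part 2. $\square$
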